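# A Short Convergence Proof for the Perturbed Double Inertial Halpern–Krasnoselskii–Mann Method under Demiclosedness

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the strong convergence theorem of Wangkeeree et al. for a perturbed double inertial Halpern method in a real Hilbert space. The mapping $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and the conditions on the control sequences are the original ones. The proof follows one quantity, the squared distance to the solution minus the fixed point residual. It needs no case distinction and no auxiliary lemma on real sequences. Demiclosedness is used in the original proof but omitted from the original statement, and we show that the statement is false without it. Under the original hypotheses alone, our argument gives a necessary and sufficient condition for the conclusion. Finally, we apply it to an image restoration model.

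**MSC:** 47H09, 47H10, 47J25, 47J26

**Keywords:** Halpern iteration; inertial iteration; quasi-nonexpansive mappings; demiclosedness; strong convergence

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, let $T:\mathbb H\to\mathbb H$, and write $F(T)=\{p:Tp=p\}$. We call $T$

i. *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in\mathbb H$;

ii. *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathbb H$ and $p\in F(T)$;

iii. *strongly quasi-nonexpansive* if it is quasi-nonexpansive and $x_n-Tx_n\to0$ whenever $\{x_n\}$ is bounded and $\|x_n-p\|-\|Tx_n-p\|\to0$ for some $p\in F(T)$.

The mapping $I-T$ is *demiclosed at zero* if $q\in F(T)$ whenever $x_n$ converges weakly to $q$ and $x_n-Tx_n\to0$.

**Remark 1.1.** Demiclosedness is automatic for nonexpansive mappings, by Browder's principle (see [4]). It is not automatic for quasi-nonexpansive mappings.

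The method studied here combines the averaging step $x\mapsto(1-\lambda_n)x+\lambda_nTx$ of Krasnoselskii [12] and Mann [16] with the anchored iteration of Halpern [8],
$$u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tu_n .$$
Convergence proofs for such methods usually end with a lemma of Xu [19] on the inequality $c_{n+1}\le(1-\alpha_n)c_n+\alpha_nd_n$.

In 2008, Maingé [14] introduced an argument with two cases, according to whether the distance to the solution is eventually monotone. He applied it to quasi-nonexpansive mappings in [15], and Kanzow and Shehu [11] used it for an inexact scheme. The lemmas of Saejung and Yotkaew [17] and of He and Yang [9] shorten its applications by moving the two cases into the proof of a lemma. In finite dimension, Barros et al. [3] recently used another scalar lemma, proved by studying oscillations.

In 2017, Aoyama [1] gave simple proofs of several results of this kind by reduction to known theorems. One of these, from [2], treats Halpern iterations with strongly quasi-nonexpansive sequences of mappings. A different approach keeps the residual, divided by $\alpha_n$, inside the term $d_n$ of Xu's lemma. One then shows that $\limsup d_n$ is finite and examines a subsequence attaining it (see, for instance, Yao et al. [20]).

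In 2025, building on Gebregiorgis and Kumam [7] and Cortild and Peypouquet [5], Wangkeeree et al. [18] proposed Algorithm 3.1 below. It has two inertial terms, four perturbations, and a second, unaveraged application of $T$. Their main result [18, Theorem 3.3] asserts strong convergence to the fixed point nearest to $\bar u$ when $T$ is quasi-nonexpansive. The proof uses the lemmas of Maingé and Xu, and two points in it need attention.

First, it invokes demiclosedness of $I-T$, after formula (3.23) of [18], although the statement does not list this hypothesis. Example 4.1 shows that the statement is false without it.

Second, in the nonmonotone case the residual is shown to vanish along certain indices $m_k$, whereas formula (3.28) of [18] requires information at the indices $m_k+1$. Because of the second application of $T$, a small residual does not by itself control the next iterate. The operator defining one step need not be strongly quasi-nonexpansive either, so the theorems for that class do not apply to it directly. Example 4.3 shows both facts.

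**Question 1.1.** *Is there a direct proof of the theorem of [18], with demiclosedness understood, that has no cases and places no further restriction on the parameters?*

We give such a proof. We subtract the residual from the squared distance to the solution. The anchor term of step $n$ is then absorbed by the residual of step $n+1$, and these two terms concern asymptotically the same point. What remains is a linear recursion.

Several ingredients are known. The boundedness estimate is standard, and the closing product estimate is the usual one behind Xu's lemma. Weighing the anchor term against a residual comes from the approach in [20], which is the closest to ours. Observing a Halpern iteration after the operator step appears in [13], and necessary and sufficient conditions for convergence of Halpern-type sequences appear in [10]. Our contribution is the corrected distance, which handles the nonmonotonicity, the second application of $T$ and the perturbations in one inequality.

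Section 2 recalls the elementary facts we need, and Section 3 contains the proof. Section 4 gives the examples, Section 5 treats image restoration, and Section 6 concludes.

## 2. PRELIMINARIES

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Every bounded sequence in $\mathbb H$ has a weakly convergent subsequence. Expanding inner products gives, for $x,y\in\mathbb H$ and $\lambda\in\mathbb R$,
$$\|(1-\lambda)x+\lambda y\|^2=(1-\lambda)\|x\|^2+\lambda\|y\|^2-\lambda(1-\lambda)\|x-y\|^2. \tag{2.1}$$

The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies
$$\langle x-P_Cx,\;q-P_Cx\rangle\le0\qquad(x\in\mathbb H,\ q\in C). \tag{2.2}$$

If $T$ is quasi-nonexpansive, then $F(T)$ is closed and convex [4, 6]. Indeed, it is the intersection over $x\in\mathbb H$ of the closed convex sets $\{q:\|Tx-q\|\le\|x-q\|\}$, as one sees by taking $x=q$. Thus $P_{F(T)}$ is defined.

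Given positive numbers $\alpha_n$, the symbol $o(\alpha_n)$ denotes a sequence of numbers or vectors whose norm, divided by $\alpha_n$, tends to zero. In particular, its norm is at most a constant times $\alpha_n$ for all $n$.

## 3. MAIN RESULTS

The following conditions and algorithm are those of [18].

**Conditions**

- **(C1)** $T:\mathbb H\to\mathbb H$ is quasi-nonexpansive.
- **(C2)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
- **(C3)** $\zeta_n>0$ and $\zeta_n=o(\alpha_n)$.
- **(C4)** $0<\inf_n\lambda_n\le\sup_n\lambda_n<1$.
- **(C5)** The vectors $\epsilon_n,\rho_n,\sigma_n,\eta_n\in\mathbb H$ are all $o(\alpha_n)$.

**Algorithm 3.1** ([18])

*Initialization:* Fix $\bar u,u_0,u_1\in\mathbb H$ and $\alpha\in[0,1)$. For $n\ge1$, perform two steps.

*Step 1:* Choose $\theta_n,\phi_n\in[0,\alpha]$ with
$$\max\{\theta_n,\phi_n\}\,\|u_n-u_{n-1}\|\le\zeta_n. \tag{3.1}$$

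*Step 2:* Set
$$\begin{cases}
v_n=u_n+\theta_n(u_n-u_{n-1})+\epsilon_n,\\
w_n=u_n+\phi_n(u_n-u_{n-1})+\rho_n,\\
z_n=(1-\lambda_n)v_n+\lambda_nTw_n+\sigma_n,\\
u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Tz_n+\eta_n.
\end{cases} \tag{3.2}$$

**Remark 3.1.** By (3.1), (C3) and (C5),
$$v_n=u_n+o(\alpha_n),\qquad w_n=u_n+o(\alpha_n). \tag{3.3}$$
Let $p^*=P_{F(T)}\bar u$. The algorithm and all hypotheses are preserved if we subtract $p^*$ from $\bar u,u_n,v_n,w_n,z_n$ and replace $T$ by $x\mapsto T(x+p^*)-p^*$. In the next two proofs we therefore take $p^*=0$. Then (C1) and (2.2) give
$$\|Tx\|\le\|x\|\quad(x\in\mathbb H),\qquad\langle\bar u,q\rangle\le0\quad(q\in F(T)). \tag{3.4}$$

**Theorem 3.2.** *Under (C1)–(C5), the sequence $\{u_n\}$ of Algorithm 3.1 is bounded.*

*Proof.* Put
$$y_n=(1-\lambda_n)w_n+\lambda_nTw_n,\qquad r_n=\lambda_n(1-\lambda_n)\|w_n-Tw_n\|^2 .$$
We have $z_n-y_n=(1-\lambda_n)(v_n-w_n)+\sigma_n=o(\alpha_n)$, so $\|Tz_n\|\le\|y_n\|+o(\alpha_n)$. Hence (3.2), (2.1) and (3.4) give
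$$\|u_{n+1}-\alpha_n\bar u\|\le(1-\alpha_n)\|y_n\|+o(\alpha_n),\qquad \|y_n\|^2\le\|w_n\|^2-r_n. \tag{3.5}$$
In particular, $\|y_n\|\le\|w_n\|\le\|u_n\|+o(\alpha_n)$, and there is a constant $M$ with $\|u_{n+1}\|\le(1-\alpha_n)\|u_n\|+\alpha_nM$ for all $n\geq1$. By induction, $\|u_n\|\le\max\{\|u_1\|,M\}$ for all $n\ge1$. ∎

**Theorem 3.3.** *Let (C1)–(C5) hold. If $I-T$ is demiclosed at zero, then the sequence $\{u_n\}$ of Algorithm 3.1 converges strongly to $p^*=P_{F(T)}\bar u$.*

*More precisely, under (C1)–(C5) alone, $u_n\to p^*$ if and only if every subsequence of $\{w_n\}$ satisfies*
$$w_{n_k}\rightharpoonup q\ \text{ and }\ w_{n_k}-Tw_{n_k}\to0\quad\Longrightarrow\quad q\in F(T). \tag{D}$$

*Proof.* Demiclosedness implies (D). So does $u_n\to p^*$, since then $w_n\to p^*$. Assume (D), keep $y_n$ and $r_n$ as above, and define
$$s_n=\|u_n\|^2-r_n .$$
The sequences $\{u_n\}$, $\{w_n\}$ and $\{y_n\}$ are bounded, so $\|w_n\|^2=\|u_n\|^2+o(\alpha_n)$. Squaring the first inequality of (3.5) and then using the second, we get
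$$\|u_{n+1}-\alpha_n\bar u\|^2\le(1-\alpha_n)\|y_n\|^2+o(\alpha_n)\le(1-\alpha_n)s_n+o(\alpha_n). \tag{3.6}$$
It therefore suffices to prove that $\limsup s_n\le0$.

Fix $\beta>0$. We claim that
$$2\alpha_n\langle\bar u,u_{n+1}\rangle\le r_{n+1}+\beta\alpha_n\qquad\text{for all large }n. \tag{3.7}$$
Suppose that this inequality fails for infinitely many $n$. Along these indices $2\langle\bar u,u_{n+1}\rangle>\beta$. Also $r_{n+1}\to0$ along them, because the left side of (3.7) tends to zero, so $w_{n+1}-Tw_{n+1}\to0$ by (C4). Along a further subsequence, $u_{n+1}$ converges weakly to some $q$, and so does $w_{n+1}$ by (3.3). Then $q\in F(T)$ by (D), while $2\langle\bar u,q\rangle\ge\beta$. This contradicts (3.4) and proves the claim.

By (3.7) and (3.6), there is $N$ such that, for $n\ge N$,
$$s_{n+1}=\|u_{n+1}\|^2-r_{n+1}\le\|u_{n+1}-\alpha_n\bar u\|^2+\beta\alpha_n\le(1-\alpha_n)s_n+2\beta\alpha_n .$$
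Subtracting $2\beta$ and iterating gives
$$s_{n+1}-2\beta\le(s_N-2\beta)\prod_{k=N}^n(1-\alpha_k).$$
The product tends to zero because $\sum_k\alpha_k=\infty$. Thus $\limsup s_n\le2\beta$ for every $\beta>0$, as required. ∎

The proof does not require $s_n\ge0$. It also compares the errors of step $n$ only with $\alpha_n$, so no relation between $\alpha_n$ and $\alpha_{n+1}$ is needed.

The results of [18] for nonexpansive and quasi-contractive mappings follow with no added hypothesis.

**Corollary 3.4.** *If (C2)–(C5) hold and $T$ is nonexpansive with $F(T)\ne\emptyset$, then $u_n\to P_{F(T)}\bar u$.*

*Proof.* Condition (C1) holds, and $I-T$ is demiclosed at zero by Remark 1.1. ∎

**Corollary 3.5.** *Let (C2)–(C5) hold. Suppose that there are $p\in\mathbb H$ and $\kappa\in[0,1)$ with $\|Tx-p\|\le\kappa\|x-p\|$ for all $x$. Then $F(T)=\{p\}$ and $u_n\to p$.*

*Proof.* We have $Tp=p$ and $(1-\kappa)\|x-p\|\le\|x-Tx\|$. Hence $F(T)=\{p\}$, (C1) holds, and $I-T$ is demiclosed at zero. ∎

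## 4. EXAMPLES

This section justifies the two observations made in the introduction. It is not needed for the proof of Theorem 3.3.

**Example 4.1.** Conditions (C1)–(C5) alone do not imply $u_n\to p^*$. On $\mathbb H=\mathbb R$, let
$$Tx=\begin{cases}0,&x\le1,\\ (x+1)/2,&x>1.\end{cases}$$
Then $F(T)=\{0\}$ and $|Tx|\le|x|$. Take $\bar u=u_0=u_1=2$, $\alpha_n=1/(n+1)$, $\zeta_n=\alpha_n^2$ and $\lambda_n=1/2$, with all inertial parameters and perturbations equal to zero. Conditions (C1)–(C5) hold. The interval $(1,\infty)$ is convex, contains $2$, and is mapped into itself by $T$. Hence $u_n>1$ for every $n$, whereas $p^*=0$.

**Remark 4.2.** In finite dimension, *every* quasi-nonexpansive $T$ for which $I-T$ is not demiclosed at zero gives a counterexample. For such a mapping there are $x\notin F(T)$ and $x_n\to x$ with $Tx_n\to x$. Fix parameters satisfying (C2)–(C4). After passing to a subsequence of $\{x_n\}$, we may assume that $\|x_n-x\|+\|Tx_n-x\|\le\alpha_n^2$. Choose $\bar u=u_0=u_1=x$, $\theta_n=\phi_n=0$ and
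$$\epsilon_n=\rho_n=x_n-x,\qquad\sigma_n=\lambda_n(x_n-Tx_n),\qquad\eta_n=(1-\alpha_n)(x-Tx_n).$$
Then (C5) holds, and induction gives $v_n=w_n=z_n=x_n$ and $u_n=x$ for all $n\ge1$. Thus, in finite dimension, demiclosedness is exactly the condition under which every admissible run converges to $P_{F(T)}\bar u$.

**Example 4.3.** Even under demiclosedness, a small residual need not control the next iterate. Let $\{e_k\}_{k\ge1}$ be the standard basis of $\ell^2$. For $k\ge3$, define
$$Te_k=\Big(1-\frac2k\Big)e_k,\qquad T\Big(\Big(1-\frac1k\Big)e_k\Big)=\Big(1-\frac1k\Big)e_1,$$
and let $Tx=0$ at all other points. Then $F(T)=\{0\}$ and $\|Tx\|\le\|x\|$. The residual $\|x-Tx\|$ equals $2/k$ at $e_k$, exceeds $1/2$ at $(1-1/k)e_k$, and equals $\|x\|$ elsewhere. Every sequence whose residuals tend to zero is therefore weakly null, so $I-T$ is demiclosed at zero.

With $\lambda_n=1/2$ and no inertia or perturbations, (3.2) becomes $u_{n+1}=\alpha_n\bar u+(1-\alpha_n)Su_n$, where $S=T\circ\frac12(I+T)$. Here
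$$e_k-Te_k\to0,\qquad\text{but}\qquad Se_k=\Big(1-\frac1k\Big)e_1\to e_1\notin F(T).$$
This is why (3.7) uses $r_{n+1}$ and not $r_n$. Moreover, $\|e_k\|-\|Se_k\|\to0$ while $\|e_k-Se_k\|\to\sqrt2$, so $S$ is not strongly quasi-nonexpansive.

## 5. APPLICATIONS TO IMAGE RESTORATION PROBLEMS

Let $\Delta\in\mathbb R^{m\times d}$ be a blur matrix, $\nu\in\mathbb R^m$ an observed image, and $\tau>0$. The restoration model used in [18] minimizes $f+g$ over $\mathbb R^d$, where
$$f(u)=\tfrac12\|\Delta u-\nu\|_2^2,\qquad g(u)=\tau\|u\|_1 .$$
The set $Z$ of minimizers is nonempty because $f+g$ is continuous and coercive. For every $\gamma>0$, the optimality condition $-\nabla f(u)\in\partial g(u)$ shows that $Z$ is the fixed point set of
$$T_\gamma=(I+\gamma\partial g)^{-1}(I-\gamma\nabla f).$$
The resolvent $(I+\gamma\partial g)^{-1}$ is nonexpansive [4]. If $\gamma\|\Delta\|^2\le2$, then $\|I-\gamma\Delta^{\top}\Delta\|\le1$, so $T_\gamma$ is nonexpansive too. Corollary 3.4 thus covers a constant step size. The experiments in [18] vary the step size with $n$, and our proof also allows this.

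**Corollary 5.1.** *Let (C2)–(C5) hold, let $\inf_n\gamma_n>0$, and let $\gamma_n\|\Delta\|^2\le2$ for all $n$. If step $n$ of Algorithm 3.1 uses $T_{\gamma_n}$ in place of $T$, then $u_n\to P_Z\bar u$.*

*Proof.* The proofs of Theorems 3.2 and 3.3 use the mapping only through (3.4) and (D). After translation, (3.4) holds for each $T_{\gamma_n}$, with $Z$ in place of $F(T)$. To verify (D), work in the original coordinates and put $x_n=T_{\gamma_n}w_n$. Then
$$\frac{w_n-x_n}{\gamma_n}-\nabla f(w_n)\in\partial g(x_n).$$
Suppose that $w_n\to q$ and $w_n-x_n\to0$ along a subsequence. Since the graph of $\partial g$ is closed, we obtain $-\nabla f(q)\in\partial g(q)$, that is, $q\in Z$. ∎

## 6. CONCLUSIONS

We proved the strong convergence theorem of [18] for the full range of its parameters, under the demiclosedness property that its proof uses and that cannot be omitted. Once the residual is subtracted from the squared distance, the argument consists of a boundedness estimate, one use of weak compactness and a linear recursion. It needs neither Maingé's lemma nor a substitute for it, and no separate proof that the residuals tend to zero. Since condition (D) is also necessary, the proof covers every run of the algorithm under (C1)–(C5) for which the conclusion stated in [18] is true.
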